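# Optimal Rates for Random Neural Networks on Time-Dependent Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehmood and Gonon showed that a network with $N$ randomly drawn neurons approximates functions of $H^{p+s_1}_tH^{q+s_2}_x$ in the norm of $H^p_tH^q_x$ at rate $N^{-1/2}$, provided $s_1>3/2$ and $s_2>(d+2)/2$. We determine the best possible rate for all $s_1,s_2>0$. It is $N^{-\min(s_1,s_2/d)}$ if $s_1\ne s_2/d$, and $(\log N/N)^{s_1}$ otherwise. Independent, identically distributed hidden weights attain this order, with no logarithmic loss, for every non-constant activation with sufficiently many bounded derivatives. For $\tanh$, sigmoid and $\cos$ the sampling density is explicit, and the estimator is unbiased under weaker assumptions than the earlier ones. For these activations we also beat $N^{-1/2}$ with the density of Mehmood and Gonon unchanged. As an application, we bound the residual of non-linear PDEs by constants that do not depend on the sampled network.

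## 1 Introduction

Solutions of evolution equations usually have different regularity in time and in space, so it is natural to measure their approximation in Bochner–Sobolev norms. Random neural networks (RaNNs) are a popular trial space for such equations. Their hidden weights are sampled and frozen, and only the read-out weights are fitted. This paper asks how fast their error can decay in these norms.

Our starting point is the main theorem of Mehmood and Gonon [7, Theorem 3.4]. They assume $s_1>3/2$ and $s_2>(d+2)/2$, and sample from
$$
\mu_{\mathrm{MG}}(\tau,a,b)\propto(1+\tau^2)^{-\lambda_\tau}(1+|a|^2)^{-\lambda_a}(1+b^2)^{-1} \tag{1}
$$
with $\lambda_\tau=s_1-1$ and $\lambda_a=s_2-1$. They obtain an unbiased estimator of $u\in H^{p+s_1}_tH^{q+s_2}_x$ with root-mean-square error $O(N^{-1/2})$ in $H^p_tH^q_x$, and ask whether less regularity suffices. We find the optimal order at every level of regularity. Under their regularity assumptions, the optimal exponent always exceeds $1$.

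### 1.1 Related Works

Rates beyond $N^{-1/2}$ are known on *isotropic* Sobolev spaces. Liu, Mao and Xu [6] treat $\mathrm{ReLU}^k$ networks with fixed or random hidden weights, and Li, Mao and Xu [5] treat analytic activations with prescribed weights. Closest to our setting are Fu and Wang [3], for random sigmoidal features, and Ming and Yu [8], for random Fourier features. Both reach the optimal isotropic exponent with $N/\log N$ in place of $N$, using sampling laws tuned to the width. Their bounds hold on one event for all targets, a uniformity that neither [7] nor this paper provides. On the present classes, however, isotropic results lose a power of $N$. For $p=q=0$ they give at best the exponent $\min(s_1,s_2)/(d+1)$. Going beyond isotropic spaces is named as a further direction in [3].

Our proofs build on several earlier ideas.

- The integral representation is a ridgelet formula [11], and its weighted Plancherel estimate is a localised form of [7, Lemma 3.3].
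- Bias densities that widen with the frequency appear in Siegel and Xu [10].
- Leverage-score sampling of random features is due to Bach [1], whose bound needs logarithmic oversampling.
- Krieg [4], refining a method of Wasilkowski and Woźniakowski, avoided logarithms in recovery from random point values by repeatedly sampling the residual. Lemma 3.2 adapts this idea to random features. Our stages run from fine to coarse scales, which keeps the estimator unbiased.
- The rate lower bound is the classical averaging argument for randomised methods; see Novak [9] and the tensor-product examples in [4].

### 1.2 Contributions

1. **The optimal order for general activations.** Theorems 3.4 and 3.7 give matching upper and lower bounds for all $s_1,s_2>0$. The activation need not be analytic, periodic or sigmoidal.
2. **Unbiased estimators with explicit densities.** For the standard activations, Theorem 3.5 attains the optimal order without bias and with read-out weights bounded in expected $\ell^1$ norm. It also improves the rate for the density (1).
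3. **Residual bounds for non-linear PDEs.** Corollary 4.1 gives faster rates than [7, Corollaries 4.1 and 4.2] for polynomial non-linearities. Its constant does not involve sup-norms of the network.

## 2 Preliminaries

### 2.1 Random Neural Networks

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, $Q=(0,T)\times D$ and $n=d+1$. Write $z=(t,x)$, $\omega=(\tau,a)$ and $\theta=(\omega,b)$. For $f:\mathbb R\to\mathbb R$ put $f_\theta(z)=f(\omega\cdot z-b)$.

**Definition 2.1.** A *RaNN estimator* with width $N$, activation $\sigma$ and probability density $\mu$ maps a target $u$ to
$$
u_N=\sum_{i=1}^N W_i\,\sigma_{\theta_i}.
$$
Here $\theta_1,\dots,\theta_N$ are i.i.d. with density $\mu$, which does not depend on $u$. As in [7], the $W_i$ may depend on $u$ and, measurably, on all the hidden weights. The estimator is *unbiased* if $\mathbb Eu_N=u$.

All estimators constructed below are linear in $u$.

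### 2.2 Ridgelet transform

We use $\widehat f(\zeta)=\int e^{-i\zeta y}f(y)\,dy$. The ridgelet transform of $v$ is
$$
\mathcal R_\psi v(\omega,b)=\int v(z)\psi(\omega\cdot z-b)\,dz=\frac1{2\pi}\int\widehat\psi(\zeta)\,\widehat v(-\zeta\omega)\,e^{-i\zeta b}\,d\zeta. \tag{2}
$$

Our profile $\psi$ will be built from one frequency band of the activation. Fix a real, even $\Phi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Let $\Delta_m$ be the Fourier multiplier $\Phi(2^{-m}\zeta)-\Phi(2^{1-m}\zeta)$, and put $\Delta=\Delta_0$. A bounded function annihilated by all $\Delta_m$ has spectrum in $\{0\}$, so it is constant. Our activations are bounded and non-constant, so after dilating $\Phi$ we may assume $\Delta\sigma\neq0$.

Given $\Lambda\in\mathbb N_0$, we decompose
$$
f=\sum_{m\ge-\Lambda}f_m,\qquad \widehat{f_{-\Lambda}}=\Phi(2^\Lambda\cdot)\widehat f,\qquad f_m=\Delta_mf\quad(m>-\Lambda). \tag{3}
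$$
For $L>0$, define the Cauchy density and the associated norm by
$$
c_L(b)=\frac{L}{\pi(L^2+b^2)},\qquad |f|_L^2=\int |f|^2c_L .
$$

### 2.3 Notation and structure of the paper

Fix $p,q\in\mathbb N_0$ and $s_1,s_2>0$. Set
$$
\mathcal H=H^p(0,T;H^q(D)),\qquad \mathcal X=H^{p+s_1}(0,T;H^{q+s_2}(D)).
$$
With $\langle y\rangle=(1+|y|^2)^{1/2}$, put $h(\omega)=\langle\tau\rangle^p\langle a\rangle^q$ and $w(\omega)=\langle\tau\rangle^{s_1}\langle a\rangle^{s_2}$. Let $\kappa=1$ if $s_1=s_2/d$ and $\kappa=0$ otherwise. Throughout, $N\ge2$ and
$$
r=\min(s_1,s_2/d),\qquad \varepsilon_N=\Big(\frac{\log^\kappa N}{N}\Big)^{r}.
$$
The space $C_b^k$ consists of bounded functions with bounded derivatives up to order $k$, in the Hölder sense if $k\notin\mathbb N$. Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $Q,p,q,s_1,s_2,\sigma$ and fixed auxiliary parameters.

Fix $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ on $Q$. As in [7, Appendix A.4], each $u\in\mathcal X$ has an extension $\tilde u$, linear in $u$ and supported in a fixed compact set, with $\|hw\,\widehat{\tilde u}\|_2\lesssim\|u\|_{\mathcal X}$.

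Smooth even dyadic partitions of unity in $\tau$ and in $a$ give $\tilde u=\sum_{\mathbf j}u_{\mathbf j}$, where $\mathbf j=(j_1,j_2)\in\mathbb N_0^2$. Each $u_{\mathbf j}$ is a real Schwartz function with spectrum in $\{\langle\tau\rangle\asymp2^{j_1},\ \langle a\rangle\asymp2^{j_2}\}$. Put
$$
h_{\mathbf j}=2^{pj_1+qj_2},\quad w_{\mathbf j}=2^{s_1j_1+s_2j_2},\quad V_{\mathbf j}=2^{j_1+dj_2},\quad L_{\mathbf j}=2^{\max(j_1,j_2)}.
$$
The multipliers have bounded overlap and bounded gradients, and $z\tilde u$ obeys the same Sobolev bound as $\tilde u$. Plancherel's theorem therefore gives
$$
\sum_{\mathbf j}h_{\mathbf j}^2w_{\mathbf j}^2\,\|\langle z\rangle u_{\mathbf j}\|_2^2\lesssim\|u\|_{\mathcal X}^2. \tag{4}
$$
Summing geometric series gives
$$
\sum_{w_{\mathbf j}\le R}V_{\mathbf j}\asymp R^{1/r}\log^\kappa(2R),\qquad R\ge1. \tag{5}
$$
Finally, let $\Omega_{\mathbf j}$ be the set of $\omega$ for which $2^{-j_1}\langle\tau\rangle$ and $2^{-j_2}\langle a\rangle$ lie in $[C_0^{-1},C_0]$, with $C_0$ a large fixed constant. These sets have bounded overlap and volume $\asymp V_{\mathbf j}$.

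Section 3 states the approximation results and Section 4 applies them to PDEs. All proofs are in Appendix A.

## 3 Optimal RaNN approximation of time-dependent Sobolev functions

### 3.1 A localised integral representation

**Proposition 3.1.** Let $f$ be bounded and measurable, let $L=L_{\mathbf j}$, and suppose $\mathfrak e:=|\Delta f|_L>0$. There is a function $g_{\mathbf j}$, linear in $u_{\mathbf j}$ and supported in $\Omega_{\mathbf j}\times\mathbb R$, such that
$$
u_{\mathbf j}=\int g_{\mathbf j}(\theta)f_\theta\,d\theta,\qquad \int\frac{g_{\mathbf j}(\theta)^2}{c_L(b)}\,d\theta\lesssim\mathfrak e^{-2}\|\langle z\rangle u_{\mathbf j}\|_2^2.
$$
The constant is independent of $f$ and $\mathbf j$.

### 3.2 Unbiased sampling without logarithmic loss

Let $\nu\ge0$ be a function on $\mathbb R^{n+1}$ with $\int\|\sigma_\theta\|_{\mathcal H}^2\,\nu\,d\theta<\infty$. Define a trace-class operator on $\mathcal H$, and a family of norms, by
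$$
\Sigma=\int\sigma_\theta\otimes\sigma_\theta\,\nu(\theta)\,d\theta,\qquad \|v\|_{[\lambda]}^2=\langle v,(\Sigma+\lambda)^{-1}v\rangle_{\mathcal H}.
$$
The effective dimension $\mathcal N(S)=\operatorname{tr}S(S+1)^{-1}$ satisfies
$$
\int\|\sigma_\theta\|_{[\lambda]}^2\,\nu\,d\theta=\mathcal N(\Sigma/\lambda). \tag{6}
$$

**Lemma 3.2.** Suppose the probability density $\mu$ satisfies
$$
N\mu(\theta)\ge128\,m^2\,\nu(\theta)\,\|\sigma_\theta\|_{[4^m]}^2\qquad\text{for all integers }m\ge1\text{ and a.e. }\theta. \tag{7}
$$
Let $g\in L^2(\nu)$ and $v=\int g\,\sigma_\theta\,\nu\,d\theta$. There is a RaNN $v_N$ with density $\mu$, linear in $g$, such that $\mathbb Ev_N=v$ and
$$
\mathbb E\|v-v_N\|_{\mathcal H}^2\le\tfrac13\|g\|_{L^2(\nu)}^2,\qquad
\mathbb E\sum_i|W_i|h(\omega_i)\le\tfrac43\|h\|_{L^2(\nu)}\|g\|_{L^2(\nu)}.
$$

A general activation may carry much more energy outside the band $\Delta$ than inside it. The next lemma shows that a suitable dilation and shift make this harmless.

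**Lemma 3.3.** Let $\sigma\in C_b^k$ be non-constant, let $0<k'<k-p-q$, and put $\vartheta_0=n/(n+2k')$. There is $\epsilon_0>0$ with the following property. For every $\mathbf j$ there is $f=\sigma(A\cdot+B)$, with $A>0$ and $\mathfrak e=|\Delta f|_{L_{\mathbf j}}>0$, such that
$$
\Sigma_{\mathbf j}=(h_{\mathbf j}\mathfrak e)^{-2}\int_{\Omega_{\mathbf j}\times\mathbb R}f_\theta\otimes f_\theta\;c_{L_{\mathbf j}}(b)\,d\theta
$$
satisfies $\mathcal N(y\Sigma_{\mathbf j}/\lambda)\lesssim V_{\mathbf j}\,y^{\vartheta_0}\lambda^{-\epsilon_0}$ for all $y,\lambda\ge1$.

### 3.3 Approximation error bounds

**Theorem 3.4 (Optimal order).** Let $s_1,s_2>0$, and let $\sigma\in C_b^k$ be non-constant, where
$$
k>p+q+(d+1)\max(r-\tfrac12,0).
$$
For every $N$ there are a density $\mu_N$ and a RaNN estimator such that
$$
\mathbb E\|u-u_N\|_{\mathcal H}^2\le C\varepsilon_N^2\|u\|_{\mathcal X}^2\qquad\text{for all }u\in\mathcal X. \tag{8}
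$$
There is also a single density, independent of $N$, for which (8) holds with $\varepsilon_N\log^{2r}N$ in place of $\varepsilon_N$.

More can be said for the usual activations. A smooth non-constant $\sigma$ has *type* $\iota=0$ if it is periodic, and *type* $\iota=1$ if $\sigma'$ is a Schwartz function. Thus $\cos$ has type $0$, while $\tanh$, sigmoid, $\operatorname{erf}$ and the Gaussian have type $1$. Write $J(\omega)=\langle\tau\rangle^\alpha\langle a\rangle^\beta$.

**Theorem 3.5 (Unbiased estimators).** Let $\sigma$ have type $\iota$, and let $s_1>(1+\iota)/2$ and $s_2>(d+\iota)/2$. For each density below there is an unbiased RaNN estimator such that, for all $u\in\mathcal X$,
$$
\mathbb E\|u-u_N\|_{\mathcal H}^2\le C\rho_N^2\|u\|_{\mathcal X}^2,\qquad \mathbb E\sum_i|W_i|h(\omega_i)\le C\|u\|_{\mathcal X}. \tag{9}
$$

**(a)** Fix a sufficiently small $\epsilon>0$. Let $(\alpha,\beta)$ be $(1,d+\epsilon)$, $(1,d)$ or $(1+\epsilon,d)$ according as $s_1$ is less than, equal to or greater than $s_2/d$. With $M=N/\log^\kappa N$, take
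$$
\mu_N\propto c_{\langle\omega\rangle}(b)\min\{(M/J)^{1/2},(M/J)^{1+\epsilon}\}.
$$
Then $\rho_N=\varepsilon_N$.

**(b)** Take $\mu\propto c_{\langle\omega\rangle}(b)/J$, where $1<\alpha\le2s_1-\iota$ and $d<\beta\le2s_2-\iota$. Then $\rho_N=N^{-\min(s_1/\alpha,\,s_2/\beta)}$.

**(c)** Take $\mu=\mu_{\mathrm{MG}}$, where $1/2<\lambda_\tau\le s_1-1$ and $d/2<\lambda_a\le s_2-1$. Then
$$
\rho_N=N^{-\min\left(\frac{s_1}{2\lambda_\tau+1},\,\frac{s_2}{2\lambda_a+1}\right)}.
$$
For the parameters used in [7], this is $N^{-\frac12-\frac1{4\max(s_1,s_2)-2}}$.

If bias is allowed, the first bound in (9) holds in case (a) for all $s_1,s_2>0$.

The activations in [7] are non-constant but may have only $p+q$ bounded derivatives. The next result lowers the required target regularity for that entire class.

**Proposition 3.6.** Let $\sigma\in W^{p+q,\infty}(\mathbb R)$ be non-constant, and let $s_1>1$ and $s_2>(d+1)/2$. The density $\mu\propto\langle\omega\rangle w(\omega)^{-2}c_{\langle\omega\rangle}(b)$ admits an unbiased RaNN estimator with $\mathbb E\|u-u_N\|_{\mathcal H}^2\le CN^{-1}\|u\|_{\mathcal X}^2$.

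**Theorem 3.7 (Lower bounds).** Let $\mathcal V\subset\mathcal H$ be a random subspace of dimension at most $N$, whose law does not depend on the target.

**(a)** We have $\sup_{\|u\|_{\mathcal X}\le1}\mathbb E\operatorname{dist}_{\mathcal H}(u,\mathcal V)^2\ge c\,\varepsilon_N^2$, with $c>0$ independent of $N$ and of the law.

**(b)** Suppose that, for some $K<\infty$, every $u\in\mathcal X$ has an unbiased estimator $u_N\in\mathcal V$ with $\mathbb E\|u_N\|_{\mathcal H}^2\le K\|u\|_{\mathcal X}^2$. Then $s_1>1/2$ and $s_2>d/2$.

**Remark 3.8 (Sharpness).** No choice of activation, density or read-out rule improves the order in (8). In particular, the rate $N^{-1/2}$ is attainable if and only if
$$
s_1\ge\tfrac12,\qquad s_2\ge\tfrac d2,\qquad (s_1,s_2)\ne(\tfrac12,\tfrac d2).
$$
For periodic activations, the range of $(s_1,s_2)$ in which Theorem 3.5 gives unbiased estimators is the largest possible.

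## 4 Applications to non-linear PDEs

Let $\mathcal L[u]$ be a polynomial of degree $m\ge1$ in the derivatives $\partial_t^l\partial_x^{\mathbf k}u$ with $l\le p$ and $|\mathbf k|\le q$. Both $u$ and $\mathcal L$ may be vector-valued. In that case each component of $u$ has its own read-out weights.

**Corollary 4.1.** In the unbiased setting of Theorem 3.5, let $u\in\mathcal X$ solve $\mathcal L[u]=0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\int_Q|\mathcal L[u_N]|^2\le C\,\delta^{1-2m}\rho_N^2.
$$
The constant depends on $\mathcal L$ and $\|u\|_{\mathcal X}$, but not on $N$, $\delta$ or the sample.

With $(p,q)=(1,2)$, this covers the porous medium equation with integer exponent and the pressureless Navier–Stokes system of [7]. If the solution is smooth on $\overline Q$, then Theorem 3.5(c) applies with arbitrarily large $s_1,s_2$. The fixed density (1) then allows residuals of order $N^{-K}$ for every $K$.

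## 5 Conclusion

The optimal root-mean-square error of RaNNs on time-dependent Sobolev classes has order $\varepsilon_N$. It is attained by i.i.d. sampling for every sufficiently smooth, bounded, non-constant activation.

Our exact-order densities depend on $N$, and our best width-independent density loses a logarithmic factor. For general activations the density is not in closed form, and we do not claim that the condition on $k$ is sharp. We have not tracked how the constants depend on $d$. As in [7], the results concern expressivity and do not analyse a training algorithm.

## A Proofs

### A.1 Proof of Proposition 3.1

Write $v=u_{\mathbf j}$ and define
$$
\eta=\mathfrak e^{-2}\Delta(c_L\Delta f),\qquad \widehat\psi=(2\pi)^{-n}|\zeta|^n\widehat\eta,\qquad g_{\mathbf j}=\mathcal R_\psi v.
$$
The kernel of $\Delta$ is real and even, so $\int f\eta=1$. The spectrum of $\psi$ lies in $\{|\zeta|\asymp1\}$, so (2) gives the support claim.

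The function $\psi$ is the convolution of $\mathfrak e^{-2}c_L\Delta f$ with a fixed Schwartz function. Since $L\ge1$ and $\langle y/L\rangle^2c_L(y)=1/(\pi L)$, the weighted Young inequality gives
$$
\|\langle y/L\rangle\psi\|_2^2\lesssim\mathfrak e^{-2}L^{-1}.
$$

Apply Plancherel's theorem in $b$ to (2) and substitute $\xi=-\zeta\omega$. This gives $\|\mathcal R_\psi v\|_2\lesssim\|\psi\|_2\|v\|_2$, and the same holds for any $L^2$ profile with spectrum in $\{|\zeta|\asymp1\}$. Moreover,
$$
b\,\mathcal R_\psi v=\omega\cdot\mathcal R_\psi(zv)-\mathcal R_{y\psi}v,
$$
and $|\omega|\lesssim L$ on $\Omega_{\mathbf j}$. Hence
$$
\int\frac{g_{\mathbf j}^2}{c_L}=\pi L\int g_{\mathbf j}^2\,\langle b/L\rangle^2\lesssim L\,\|\langle y/L\rangle\psi\|_2^2\,\|\langle z\rangle v\|_2^2\lesssim\mathfrak e^{-2}\|\langle z\rangle v\|_2^2.
$$
In particular, $g_{\mathbf j}\in L^1$ by Cauchy–Schwarz.

Fourier inversion in (2) yields $\int g_{\mathbf j}(\omega,\omega\cdot z-y)\,d\omega=v(z)\eta(y)$. Multiplying by $f(y)$ and integrating in $y$ proves the representation. ∎

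### A.2 Proof of Lemma 3.2

**Step 1: splitting the sample.** Let $m_*$ be the least $m\ge1$ with $4^m\ge\|\Sigma\|$. If $2\le m\le m_*$, then $\mathcal N(4^{-m}\Sigma)\ge1/5$, so integrating (7) gives $N\ge2m^2$. This inequality also holds for $m=1$. Thus
$$
N_m:=\lfloor N/(2m^2)\rfloor\ge N/(4m^2)\quad(m\le m_*),\qquad \sum_mN_m\le N.
$$
Choose disjoint index sets $I_m$ of size $N_m$. Unused neurons get weight zero.

**Step 2: construction.** Let $P_m$ be the spectral projection of $\Sigma$ onto the eigenvalues larger than $4^m$, so that $P_{m_*}=0$. Starting from $g_1=g$, define
$$
Y_m=\frac1{N_m}\sum_{i\in I_m}\frac{g_m\nu}{\mu}(\theta_i)\,\sigma_{\theta_i},\qquad
Z_m=\int g_m\sigma_\theta\,\nu\,d\theta-Y_m,
$$
$$
g_{m+1}(\theta)=\langle\sigma_\theta,\Sigma^{-1}P_mZ_m\rangle_{\mathcal H}.
$$
Put $v_N=\sum_{m\le m_*}Y_m$.

By (7), $\nu\sigma_\theta=0$ a.e. on $\{\mu=0\}$. So $Z_m$ has mean zero conditionally on the earlier groups. Also $\int g_{m+1}\sigma_\theta\,\nu\,d\theta=P_mZ_m$. Therefore $Y_1=v-Z_1$ and $Y_{m+1}=P_mZ_m-Z_{m+1}$, which gives
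$$
v-v_N=\sum_{m\le m_*}(I-P_m)Z_m. \tag{10}
$$

**Step 3: moments.** By conditional independence and (7),
$$
\mathbb E\|Z_m\|_{[4^m]}^2\le\frac1{N_m}\,\mathbb E\int g_m^2\,\frac{\nu\|\sigma_\theta\|_{[4^m]}^2}{\mu}\,\nu\,d\theta\le\frac1{32}\,\mathbb E\|g_m\|_{L^2(\nu)}^2.
$$
The spectral theorem gives
$$
\|g_{m+1}\|_{L^2(\nu)}^2=\langle P_mZ_m,\Sigma^{-1}P_mZ_m\rangle_{\mathcal H}\le2\|Z_m\|_{[4^m]}^2,
$$
$$
\|(I-P_m)Z_m\|_{\mathcal H}^2\le2\cdot4^m\|Z_m\|_{[4^m]}^2.
$$
By induction, $\mathbb E\|g_m\|_{L^2(\nu)}^2\le16^{1-m}\|g\|_{L^2(\nu)}^2$. The terms of (10) are thus martingale differences with second moments at most $4^{-m}\|g\|_{L^2(\nu)}^2$. This proves unbiasedness and the error bound. Finally,
$$
\mathbb E\sum_i|W_i|h(\omega_i)\le\sum_m\mathbb E\int|g_m|\,h\,\nu\,d\theta\le\sum_{m\ge1}4^{1-m}\|g\|_{L^2(\nu)}\|h\|_{L^2(\nu)}.\qquad∎
$$

### A.3 Proof of Lemma 3.3

Put $k_1=p+q+k'<k$ and $L=L_{\mathbf j}=2^\Lambda$.

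**Step 1: choice of dilation and shift.** For $A>0$ let
$$
E(A)=\sup_{B\in\mathbb R}\big|\Delta[\sigma(A\cdot+B)]\big|_L.
$$
All moments of the kernel of $\Delta$ vanish, so Taylor's formula gives $E(A)\lesssim\min(1,A^k)$. Since $c_1\le Lc_L$, we also have $E(1)\gtrsim L^{-1/2}$. Thus $E_*=\sup_AA^{-k_1}E(A)$ is finite and $E_*\gtrsim L^{-1/2}$.

Choose $f=\sigma(A\cdot+B)$ so that $\mathfrak e=|\Delta f|_L$ satisfies $A^{-k_1}\mathfrak e\ge E_*/2$. Then
$$
E(2^{-m}A)\le2\cdot2^{-mk_1}\mathfrak e\qquad(m\in\mathbb Z).
$$
By scaling, $|\Delta_mf|_L=|\Delta[f(2^{-m}\cdot)]|_{2^mL}$. We estimate the pieces of (3) as follows.

- For $m\ge0$, the Cauchy semigroup property makes $c_{2^mL}$ an average of translates of $c_L$. Hence $|\Delta_mf|_L\le E(2^{-m}A)$.
- For $m<0$, we have $c_{2^mL}\le2^{-m}c_L$. Hence $|\Delta_mf|_L\le2^{-m/2}E(2^{-m}A)$.
- The lowest piece satisfies $|f_{-\Lambda}|_L\lesssim1$. Also $\mathfrak e\gtrsim A^{k_1}L^{-1/2}\gtrsim\mathfrak e^{k_1/k}L^{-1/2}$, so $1\lesssim\mathfrak e\,L^{k/(2k-2k_1)}$.

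With $\Gamma=\max\{k_1+\frac12,\ k/(2k-2k_1)\}$, we conclude that
$$
|f_m|_L\lesssim\mathfrak e\,2^{-k_1m}\quad(m\ge0),\qquad |f_m|_L\lesssim\mathfrak e\,2^{-\Gamma m}\quad(-\Lambda\le m\le0). \tag{11}
$$
Since $k>p+q$, the series (3) converges uniformly together with its first $p+q$ derivatives.

**Step 2: approximating one piece.** For smooth $F$, Leibniz's rule gives
$$
\|\partial_t^l\partial_x^{\mathbf k}(\chi F_\theta)\|_2\lesssim\langle2^m\tau\rangle^l\langle2^ma\rangle^{|\mathbf k|}\max_{0\le i\le l+|\mathbf k|}2^{-mi}\|(F^{(i)})_\theta\|_{L^2(\operatorname{supp}\chi)}. \tag{12}
$$
Translations satisfy $|F(\cdot+y)|_L\lesssim\langle y/L\rangle|F|_L$. The function $2^{-mi}f_m^{(i)}$ is the convolution of $f_m$ with a fixed Schwartz kernel rescaled to length $2^{-m}\le L$. It follows that $|f_m^{(i)}|_L\lesssim2^{mi}|f_m|_L$.

Put $d\varrho=\mathbf 1_{\Omega_{\mathbf j}}(\omega)c_L(b)\,d\theta$, $U_1=2^{(j_1+m)_+}$ and $U_2=2^{(j_2+m)_+}$. We have $|\omega\cdot z|\lesssim L$ on $\Omega_{\mathbf j}\times\operatorname{supp}\chi$. So (12) yields, for all $l$ and $\mathbf k$,
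$$
\int\|\partial_t^l\partial_x^{\mathbf k}(\chi (f_m)_\theta)\|_2^2\,d\varrho\lesssim V_{\mathbf j}\,U_1^{2l}U_2^{2|\mathbf k|}\,|f_m|_L^2. \tag{13}
$$

Expand $\chi(f_m)_\theta$ in a Fourier series on a fixed cube containing $\operatorname{supp}\chi$ in its interior. For $S\ge1$, let $\mathcal F_m(S)\subset\mathcal H$ consist of the restrictions of trigonometric polynomials with frequencies $|\xi_t|\le SU_1$ and $|\xi_x|\le SU_2$. Because $\max(j_1,j_2)=\Lambda\ge-m$,
$$
\dim\mathcal F_m(S)\lesssim S^nU_1U_2^d\le S^nV_{\mathbf j}\max(2^m,2^{nm}). \tag{14}
$$
For any $K\in\mathbb N$, the omitted frequencies satisfy
$$
h(\xi)\le S^{-K}U_1^pU_2^q\,\langle\xi_t/U_1\rangle^{p+K}\langle\xi_x/U_2\rangle^{q+K}.
$$
Also $U_1^pU_2^q\le h_{\mathbf j}2^{(p+q)m_+}$. Define $\delta_m=2^{-k'm}$ for $m\ge0$ and $\delta_m=2^{-\Gamma m}$ for $m\le0$. Parseval's identity, (11) and (13) give
$$
\Big(\int\operatorname{dist}_{\mathcal H}\big((f_m)_\theta,\mathcal F_m(S)\big)^2d\varrho\Big)^{1/2}\lesssim S^{-K}V_{\mathbf j}^{1/2}h_{\mathbf j}\,\mathfrak e\,\delta_m. \tag{15}
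$$
The same bound without the factor $S^{-K}$ holds with $\|(f_m)_\theta\|_{\mathcal H}$ in place of the distance.

**Step 3: effective dimension.** Fix $K>2n\Gamma$. For $\ell\in\mathbb Z$ let
$$
\mathcal F=\sum_{-\Lambda\le m\le \ell}\mathcal F_m\big(2^{(\ell-m)/(2n)}\big),
$$
where an empty sum is $\{0\}$. By (14), $\dim\mathcal F\lesssim V_{\mathbf j}\max(2^\ell,2^{n\ell})$.

We have $\delta_m\le2^{\Gamma(\ell-m)}\delta_\ell$ for $m\le \ell$, and $\sum_{m>\ell}\delta_m\lesssim\delta_\ell$. So (15) and Minkowski's inequality give
$$
\int\operatorname{dist}_{\mathcal H}(f_\theta,\mathcal F)^2\,d\varrho\lesssim V_{\mathbf j}(h_{\mathbf j}\,\mathfrak e\,\delta_\ell)^2.
$$

For a positive operator $G$, the operator $G(G+1)^{-1}$ is dominated both by $I$ and by $G$. Taking its trace over $\mathcal F$ and $\mathcal F^\perp$ separately, we obtain
$$
\mathcal N(y\Sigma_{\mathbf j})\lesssim V_{\mathbf j}\big(\max(2^\ell,2^{n\ell})+y\,\delta_\ell^2\big)\qquad(y>0,\ \ell\in\mathbb Z).
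$$
Balancing the two terms gives the bound $V_{\mathbf j}y^{\vartheta_0}$ for $y\ge1$, and $V_{\mathbf j}y^{1/(1+2\Gamma)}$ for $y\le1$. The lemma follows with $\epsilon_0=\min\{\vartheta_0,1/(1+2\Gamma)\}$. ∎

### A.4 Proof of Theorem 3.4

Choose $k'$ with $n\max(r-\frac12,0)<k'<k-p-q$. Then $2\vartheta_0<1/r$.

**Step 1: representation.** For $R\ge1$ let $v=\sum_{w_{\mathbf j}\le R}u_{\mathbf j}$. By (4) and bounded overlap, $\|u-v\|_{\mathcal H}\lesssim R^{-1}\|u\|_{\mathcal X}$.

For each of these finitely many $\mathbf j$, take $A,B,\mathfrak e$ from Lemma 3.3. Let $\nu_{\mathbf j}$ be the density of the image of the measure
$$
\Big(\frac R{w_{\mathbf j}h_{\mathbf j}\mathfrak e}\Big)^2\mathbf 1_{\Omega_{\mathbf j}}(\omega)\,c_{L_{\mathbf j}}(b)\,d\theta
$$
under $(\omega,b)\mapsto(A\omega,Ab-B)$. Proposition 3.1 gives $u_{\mathbf j}=\int G_{\mathbf j}\sigma_\theta\,\nu_{\mathbf j}\,d\theta$ with
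$$
\|G_{\mathbf j}\|_{L^2(\nu_{\mathbf j})}\lesssim R^{-1}h_{\mathbf j}w_{\mathbf j}\|\langle z\rangle u_{\mathbf j}\|_2.
$$
Put $\nu=\sum\nu_{\mathbf j}$, and $g=\sum G_{\mathbf j}\nu_{\mathbf j}/\nu$ on $\{\nu>0\}$. Then $v=\int g\,\sigma_\theta\,\nu\,d\theta$. Jensen's inequality and (4) give
$$
\|g\|_{L^2(\nu)}^2\le\sum_{\mathbf j}\|G_{\mathbf j}\|_{L^2(\nu_{\mathbf j})}^2\lesssim R^{-2}\|u\|_{\mathcal X}^2.
$$

**Step 2: the density.** Here $\Sigma=\sum_{w_{\mathbf j}\le R}(R/w_{\mathbf j})^2\Sigma_{\mathbf j}$. The functional $\mathcal N$ is subadditive, because $(1+S_1+S_2)^{-1}\preceq(1+S_i)^{-1}$ for positive $S_1,S_2$. Apply Lemma 3.3, and then (5) on dyadic shells of $w_{\mathbf j}$. Since $2\vartheta_0<1/r$, we get for $\lambda\ge1$
$$
\mathcal N(\Sigma/\lambda)\lesssim\lambda^{-\epsilon_0}\sum_{w_{\mathbf j}\le R}V_{\mathbf j}(R/w_{\mathbf j})^{2\vartheta_0}\lesssim\lambda^{-\epsilon_0}R^{1/r}\log^\kappa(2R).
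$$
Define the probability density
$$
\mu_N(\theta)=\frac{\nu(\theta)}{\mathcal Z}\sum_{m\ge1}m^2\|\sigma_\theta\|_{[4^m]}^2,
$$
which does not depend on $u$. By (6), its normalising constant satisfies $\mathcal Z\lesssim R^{1/r}\log^\kappa(2R)$.

Take $R=c/\varepsilon_N$ with $c$ so small that $128\mathcal Z\le N$. Then (7) holds, and Lemma 3.2 gives (8) with $u_N=v_N$. For the finitely many $N$ with $R<1$, take any density and $u_N=0$.

**Step 3: one density for all widths.** Let $\mu=c_*\sum_{l\ge1}l^{-2}\mu_{2^l}$, with $c_*=6/\pi^2$. For large $N$, choose the largest $l$ with $l^22^l\le c_*N$. Then $N\mu\ge2^l\mu_{2^l}$, so (7) holds for the function $\nu$ constructed for width $2^l$. Since $2^l\asymp N/\log^2N$, the error has order $\varepsilon_{2^l}\lesssim\varepsilon_N\log^{2r}N$. ∎

### A.5 Proofs of Proposition 3.6 and Theorem 3.5

For Proposition 3.6, set $\iota=1$.

**Step 1: a global representation.** For $R>0$ put
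$$
\nu(\theta)=R^2\langle\omega\rangle^\iota\,(h(\omega)w(\omega))^{-2}\,c_{\langle\omega\rangle}(b).
$$
We have $\|\sigma_\theta\|_{\mathcal H}\lesssim h(\omega)$. Since $\langle\omega\rangle\le\langle\tau\rangle\langle a\rangle$, the assumptions on $s_1,s_2$ give $\|h\|_{L^2(\nu)}\asymp R$.

For $L\ge1$ we have $|\Delta\sigma|_L^2\gtrsim L^{-\iota}$. For $\iota=1$ this follows from $c_1\le Lc_L$. For $\iota=0$ it holds because $\Delta\sigma$ is periodic and non-zero.

Apply Proposition 3.1 with $f=\sigma$ to every block, and set $g=\sum_{\mathbf j}g_{\mathbf j}/\nu$. On $\Omega_{\mathbf j}$ we have $\langle\omega\rangle\asymp L_{\mathbf j}$. By bounded overlap and (4), the series converges in $L^2(\nu)$, and
$$
u=\int g\,\sigma_\theta\,\nu\,d\theta\ \text{ in }\mathcal H,\qquad\|g\|_{L^2(\nu)}\lesssim R^{-1}\|u\|_{\mathcal X}. \tag{16}
$$

The ordinary Monte Carlo estimator of (16), with density proportional to $h^2\nu$, is unbiased. Its mean-square error is $\lesssim N^{-1}\|h\|_{L^2(\nu)}^2\|g\|_{L^2(\nu)}^2$. This proves Proposition 3.6.

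**Step 2: a pointwise bound.** Let $\mathcal Tg=\int g\,\sigma_\theta\,\nu\,d\theta$. Then $\Sigma=\mathcal T\mathcal T^*$, so $\|\mathcal Tg\|_{[\lambda]}\le\|g\|_{L^2(\nu)}$. Together with (16), this gives
$$
\|v\|_{[\lambda]}\lesssim\min\{R^{-1}\|v\|_{\mathcal X},\ \lambda^{-1/2}\|v\|_{\mathcal H}\}\qquad(v\in\mathcal X). \tag{17}
$$
We claim that, whenever $w(\omega)^{2-2\vartheta}\ge\langle\omega\rangle^\iota$,
$$
\nu(\theta)\|\sigma_\theta\|_{[\lambda]}^2\lesssim c_{\langle\omega\rangle}(b)\,\lambda^{-\vartheta}\big(R/w(\omega)\big)^{2\vartheta}. \tag{18}
$$
The bound is uniform for $\vartheta\in[0,1]$ if $\iota=0$, and for $\vartheta$ in compact subsets of $(0,1)$ if $\iota=1$.

Put $y_m=\lambda^{1/2}w(2^m\omega)/R$. Then (18) is equivalent to
$$
\|\sigma_\theta\|_{[\lambda]}\lesssim\lambda^{-1/2}h(\omega)\langle\omega\rangle^{-\iota/2}y_0^{1-\vartheta}. \tag{19}
$$
We use (12) together with the inequality $\langle\xi\rangle^s\le U^s\langle\xi/U\rangle^{\lceil s\rceil}$ for $U\ge1$, which extends its bounds to fractional Sobolev norms.

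For $\iota=0$, this gives $\|\sigma_\theta\|_{\mathcal X}\lesssim h(\omega)w(\omega)$. Then (19) follows from (17) and $\min(y_0,1)\le y_0^{1-\vartheta}$.

For $\iota=1$, decompose $\sigma$ as in (3) with $\Lambda=\lfloor\log_2\langle\omega\rangle\rfloor$. Away from the origin, $\widehat\sigma(\zeta)=\widehat{\sigma'}(\zeta)/(i\zeta)$. Hence, for $m>-\Lambda$ and any $K$,
$$
2^{-ml}\|\sigma_m^{(l)}\|_2\lesssim2^{-m/2-Km_+}.
$$
The sup-norms $2^{-ml}\|\sigma_m^{(l)}\|_\infty$ are bounded for all $m\ge-\Lambda$, and decay faster than any power of $2^{-m}$ as $m\to\infty$. Also
$$
\|F_\theta\|_{L^2(\operatorname{supp}\chi)}\lesssim\min\{\|F\|_\infty,\ |\omega|^{-1/2}\|F\|_2\}.
$$
Use the sup-norm if $m=-\Lambda$ or $\Lambda=0$, and the $L^2$ norm otherwise. With $A_m=2^{-(m+\Lambda)/2-Km_+}$, (12) gives
$$
\|(\sigma_m)_\theta\|_{\mathcal H}\lesssim A_mh(2^m\omega),\qquad\|(\sigma_m)_\theta\|_{\mathcal X}\lesssim A_mh(2^m\omega)w(2^m\omega).
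$$
By (17),
$$
\|\sigma_\theta\|_{[\lambda]}\lesssim\lambda^{-1/2}\sum_{m\ge-\Lambda}A_m\,h(2^m\omega)\min(y_m,1).
$$
For large $K$, the terms with $m\ge0$ sum to at most a constant times the right side of (19). This finishes the case $\Lambda=0$.

Let $\Lambda\ge1$ and $-\Lambda\le m\le0$. Then $h(2^m\omega)\le h(\omega)$, and
$$
A_m\min(y_m,1)=\big(A_my_m^{1-\vartheta}\big)\cdot\min(y_m^\vartheta,y_m^{\vartheta-1}).
$$
The first factor is log-convex in $m$, so it is largest at an endpoint. At $m=0$ it equals $2^{-\Lambda/2}y_0^{1-\vartheta}$. At $m=-\Lambda$ it is $\lesssim(y_0/w(\omega))^{1-\vartheta}\le\langle\omega\rangle^{-1/2}y_0^{1-\vartheta}$, by the hypothesis on $\vartheta$.

In this range $2^m|\omega|\ge1/2$, so $y_{m+1}\ge(1+c)y_m$. The second factors therefore have a bounded sum. This proves (19), and hence (18).

**Step 3: a criterion for the density.** Let $M\ge1$ and $\gamma\ge1$, with $\gamma\alpha\le2s_1-\iota$ and $\gamma\beta\le2s_2-\iota$. Suppose that
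$$
N\mu\gtrsim c_{\langle\omega\rangle}(b)\min\{(M/J)^{1/2},(M/J)^\gamma\}. \tag{20}
$$
Put $r'=\min(s_1/\alpha,s_2/\beta)$ and $R=c_*M^{r'}$, where $0<c_*\le1$.

For $\omega\ne0$ and $\gamma'\in\{1/2,\gamma\}$, define $\vartheta$ by $w(\omega)^{2\vartheta}=J(\omega)^{\gamma'}$. Then $2\vartheta$ lies between $\gamma'\alpha/s_1$ and $\gamma'\beta/s_2$. It follows that $\vartheta\ge\vartheta_*$ for a constant $\vartheta_*>0$, that $2\vartheta r'\le\gamma'$, and that $\vartheta\le1-\iota/(2\max(s_1,s_2))$. Moreover,
$$
w^{2-2\vartheta}=w^2/J^{\gamma'}\ge(\langle\tau\rangle\langle a\rangle)^\iota\ge\langle\omega\rangle^\iota.
$$
So (18) applies for both values of $\gamma'$, and gives
$$
m^2\,\nu\,\|\sigma_\theta\|_{[4^m]}^2\lesssim m^24^{-m\vartheta_*}\,c_*^{2\vartheta_*}\,c_{\langle\omega\rangle}(b)\,(M/J)^{\gamma'}.
$$
For small $c_*$, condition (20) therefore implies (7). Lemma 3.2 and (16) give an unbiased estimator satisfying both bounds in (9), with $\rho_N=M^{-r'}$.

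**Step 4: the three densities.**

For (a), take $\gamma=1+\epsilon$. If $\epsilon$ is small, the constraints of Step 3 hold and $r'=r$. Applying (5) with the exponents $(\alpha,\beta)$ gives $|\{J\le y\}|\lesssim y\log^\kappa(2y)$ for $y\ge1$. Summing over dyadic shells of $J$, the normalising constant of $\mu_N$ is $\lesssim M\log^\kappa(2M)\lesssim N$. So (20) holds.

For (b), take $\gamma=1$ and $M=N$.

For (c), use $c_1\ge c_{\langle\omega\rangle}/\langle\omega\rangle$. It gives $\mu_{\mathrm{MG}}\gtrsim c_{\langle\omega\rangle}(b)/J$ with $\alpha=2\lambda_\tau+1$ and $\beta=2\lambda_a+1$. Again take $\gamma=1$ and $M=N$.

**Step 5: arbitrary positive smoothness.** Let $v=\sum_{w_{\mathbf j}\le1/\varepsilon_N}u_{\mathbf j}$, so that $\|u-v\|_{\mathcal H}\lesssim\varepsilon_N\|u\|_{\mathcal X}$. Choose $K\ge1$ so large that (a) applies to $(Ks_1,Ks_2)$. The density has the same form, and the rate becomes $\varepsilon_N^K$. By (4), the norm of $v$ in the smoother space is $\lesssim\varepsilon_N^{1-K}\|u\|_{\mathcal X}$. Applying (a) to $v$ proves the last assertion. ∎

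### A.6 Proof of Theorem 3.7

The singular values of $H^{p+s_1}(0,T)\hookrightarrow H^p(0,T)$ are $\gtrsim i^{-s_1}$. Those of $H^{q+s_2}(D)\hookrightarrow H^q(D)$ are $\gtrsim j^{-s_2/d}$. These classical bounds [2, Chapter 3] follow by testing on disjointly supported bumps in an interior cube.

Up to equivalent norms, $\mathcal H$ and $\mathcal X$ are the Hilbert tensor products of these spaces. Products of singular vectors thus form an $\mathcal H$-orthonormal system $(\phi_{ij})_{i,j\ge1}$ with $\|\phi_{ij}\|_{\mathcal X}\lesssim i^{s_1}j^{s_2/d}$. If $P$ is the orthogonal projection onto $\mathcal V$, then
$$
\sum_{i,j}\mathbb E\|P\phi_{ij}\|_{\mathcal H}^2\le N. \tag{21}
$$

(a) Count the pairs $(i,j)$ in dyadic blocks and use (5). For large $C$, at least $2N$ of them satisfy $i^{s_1}j^{s_2/d}\le C/\varepsilon_N$. By (21), one of these has $\mathbb E\operatorname{dist}_{\mathcal H}(\phi_{ij},\mathcal V)^2\ge1/2$. Normalising this function in $\mathcal X$ proves the claim.

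(b) For the estimator $u_N$ of $\phi_{ij}$, Cauchy–Schwarz gives
$$
1=\big(\mathbb E\langle u_N,P\phi_{ij}\rangle_{\mathcal H}\big)^2\le K\|\phi_{ij}\|_{\mathcal X}^2\;\mathbb E\|P\phi_{ij}\|_{\mathcal H}^2.
$$
By (21), $\sum_{i,j}i^{-2s_1}j^{-2s_2/d}<\infty$. This forces $s_1>1/2$ and $s_2>d/2$. ∎

### A.7 Proof of Corollary 4.1

Apply Markov's inequality to both bounds in (9). With probability at least $1-\delta$,
$$
\|u-u_N\|_{\mathcal H}^2\le C\rho_N^2/\delta\qquad\text{and}\qquad\sum_i|W_i|h(\omega_i)\le C/\delta.
$$
The second inequality bounds every derivative of $u_N$ that occurs in $\mathcal L$ by $C/\delta$, uniformly on $Q$. The corresponding derivatives of $u$ are bounded by Sobolev embedding, since $s_1>1/2$ and $s_2>d/2$. On this range, the polynomial defining $\mathcal L$ has Lipschitz constant at most $C\delta^{1-m}$. Therefore
$$
\|\mathcal L[u_N]\|_{L^2(Q)}^2=\|\mathcal L[u_N]-\mathcal L[u]\|_{L^2(Q)}^2\le C\delta^{2-2m}\|u-u_N\|_{\mathcal H}^2\le C\delta^{1-2m}\rho_N^2.\qquad∎
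$$
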